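# Placebo Complexity in the Cross-Section

Claude

*Autonomous unpublished manuscript*

## Abstract

When optimally shrunk return forecasts improve with the number of signals, the added signals are presumed to be informative. We ask how much of the improvement can be produced by placebos, which are signals that are independent of returns but co-move across assets as real signals do. In the panel model of Didisheim, Ke, Kelly, and Malamud (2022), placebos alone generate a rising performance curve, and they take ridge regression to the best accuracy attainable by any algorithm. We determine the largest factor by which they can multiply the out-of-sample $R^2$. Let $q$ be the fraction of true signals observed, and let $K$ be total predictable variance times the Herfindahl index of the cross-asset signal covariance. The factor has order $K^{1-2q}$ for $q<1/2$, is asymptotic to $(\log K)^2/\pi^2$ at $q=1/2$, and has supremum $q/(\sqrt q-\sqrt{1-q})^2$ for $q>1/2$. We also find the largest share of the gain from real signals that placebos can reproduce.

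**Keywords:** Virtue of complexity, placebo signals, ridge regression, random matrix theory, limits to learning

**JEL:** C23, C55, C58, G11, G12

## 1 Introduction

Didisheim, Ke, Kelly, and Malamud (2022, henceforth DKKM) find that panel forecasts of stock returns improve as thousands of random features are added. They interpret this virtue of complexity as better approximation of a non-linear expected return function. Their theory introduces the covariance matrix $\Sigma$ of signals across assets, and shows how its Herfindahl index limits diversification.

We run a placebo trial in their model. The added signals keep the cross-asset covariance $\Sigma$, but are independent of returns and of every true signal. How much of the virtue of complexity survives?

One expects the answer to be none. Useless regressors are known to act as a ridge penalty, so they should be redundant once the penalty is optimized. This is correct with a single asset, and more generally when $\Sigma$ is a multiple of the identity. In every other mis-specified panel of the model below it is false. Placebos raise the optimally tuned $R^2$ and Sharpe ratio, and as their number grows, pooled ridge regression becomes Bayes optimal (Theorem 1).

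The mechanism is simple. Omitted signals enter the regression error with covariance proportional to $\Sigma$. A ridge penalty adds a multiple of the identity to the Gram matrix of the observations, and cannot account for this. Many faint placebos add approximately a multiple of $I_T\otimes\Sigma$, which turns the regression into generalized least squares (GLS).

Our main results measure the effect. Theorem 2 finds a phase transition when half of the true signals are observed. Above one half, placebos multiply the $R^2$ by a bounded factor, whatever the market. Below one half, the factor can grow as a power of signal concentration, and at one half it grows as a squared logarithm. Theorem 3 compares placebos with real signals. An investor who observes half of the signals can obtain from pure noise up to half of the gain that the missing signals would deliver, and no more. Theorem 4 shows that Sharpe ratios are less exposed and have no such transition. Each upper bound is uniform in the number of assets, the complexity, and the spectrum of the covariance across signals.

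This paper relates to three strands of work. The first studies noise features. Kobak et al. (2020) show that independent random covariates act as a ridge penalty, and Richards et al. (2021) show that they can recover the performance of tuned ridge. Liao et al. (2023) prove that they deliver oracle accuracy in factor models, and report finite-sample gains over ridge. Our gain over tuned ridge persists in the large-sample limit and can be arbitrarily large.

The second strand studies correlated observations. Atanasov et al. (2024) derive the asymptotic risk of ridge with correlated samples and noise, and note that the Bayes estimator is a weighted one. Moniri and Hassani (2024) treat correct specification with white noise, where tuned ridge is already optimal. The use of many null features to capture correlation among observations is familiar from mixed models in genetics (Yang et al., 2014). Bloomfield and Watson (1975) bound the inefficiency of unpenalized least squares relative to GLS. We know of no earlier counterpart to Theorems 2–4 for tuned ridge.

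The third strand questions the time-series evidence of Kelly et al. (2024). Nagel (2025) traces it to volatility-timed momentum, and Guo et al. (2026) to the historical mean. Our signals are centered and independent over time, so neither channel operates.

Section 2 sets up the model, Section 3 states the results, Section 4 gives an example, and Section 5 concludes. Proofs are in the Appendix.

## 2 Environment

### 2.1 Assumptions on Returns and Signals

We use the Gaussian case of the DKKM model, with omitted signals uncorrelated with observed ones.

**Assumption 1** *There are $N$ assets, with*
$$R_{t+1}=S_t\beta+\varepsilon_{t+1},\qquad S_t=\Sigma^{1/2}X_t\Psi^{1/2}\in\mathbb R^{N\times P}.$$
*All entries of the $X_t$ and $\varepsilon_{t+1}$ are independent standard normal, and $\beta\sim\mathcal N(0,I/P)$ is independent of them. The matrix $\Sigma$ has eigenvalues $\sigma_1,\dots,\sigma_N>0$.*

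**Assumption 2** *The investor observes the first $P_1$ signals, $S_t^{(1)}$, over $T$ periods. As $T\to\infty$ with $N$ fixed, $P/(NT)\to c>0$ and $P_1/P\to q\in(0,1]$. The matrix $\Psi=\operatorname{diag}(\Psi_{1,1},\Psi_{2,2})$ is uniformly bounded. The eigenvalue distributions of both blocks converge to a law $\nu$ on $(0,\infty)$ with mean one. If $q=1$, the second block is absent.*

The scale factor $b_*\psi_{*,1}$ of DKKM has been absorbed into $\Sigma$, which is therefore the limiting covariance of true expected returns. We call $(N,\Sigma,\nu,c)$ a *market*, and write
$$a=1-q,\qquad p=\lim P_1/T=Ncq,\qquad H(\Sigma)=\frac{\operatorname{tr}(\Sigma^2)}{(\operatorname{tr}\Sigma)^2},\qquad K(\Sigma)=H(\Sigma)\operatorname{tr}\Sigma .$$
Here $H$ is the Herfindahl index. The *concentration* $K$ is the quantity $b_*\psi_{*,1}\operatorname{tr}(\Sigma)H(\Sigma)$ in the variance formula (24) of DKKM.

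### 2.2 Modelling Placebos

Placebos are $P_0$ extra signals $S_t^{(0)}=\Sigma^{1/2}X_t^{(0)}\Psi_0^{1/2}$, where $P_0/T\to\delta\ge0$. The entries of the $X_t^{(0)}$ are standard normal and independent of each other and of everything else. The matrix $\Psi_0$ is bounded and has limiting spectrum $\nu_0$.

By default $\Psi_0=vI$ for some $v\ge0$. If instead $\nu_0=\nu$, we call the placebos *copies*. Copies require no knowledge of $\Sigma$, since real signals taken from unrelated dates will serve.

With $\bar S_t=(S_t^{(1)},S_t^{(0)})$ and a penalty $z>0$, the investor computes
$$\hat\beta=\Big(zI+\frac1T\sum_t\bar S_t'\bar S_t\Big)^{-1}\frac1T\sum_t\bar S_t'R_{t+1}.$$
Out of sample, $\bar S_t\hat\beta$ is both her forecast and her portfolio. The placebos stay in the forecast, so she bears the full cost of their estimated coefficients.

Let $\bar\beta=(\beta^{(1)},0)$ and $\bar\Psi=\operatorname{diag}(\Psi_{1,1},\Psi_0)$. Define the limits in probability
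$$\mathcal E=\lim\bar\beta'\bar\Psi\hat\beta,\qquad \mathcal L=\lim\hat\beta'\bar\Psi\hat\beta,\qquad r=1-2\mathcal E+\mathcal L .$$
These are expected return, leverage, and squared error in expected returns, each divided by $\operatorname{tr}\Sigma$. Given $\beta$ and $\hat\beta$, the Gaussian fourth moment formula gives the limiting portfolio variance $(\mathcal E^2+\mathcal L)\operatorname{tr}(\Sigma^2)+\mathcal L\operatorname{tr}\Sigma$. Hence, as in DKKM,
$$R^2=(1-r)\frac{\operatorname{tr}\Sigma}{N+\operatorname{tr}\Sigma},\qquad SR^{-2}=H\Big[1+\Big(1+\frac1K\Big)\frac{\mathcal L}{\mathcal E^2}\Big].\tag{1}$$
The tuned $R^2$ and the tuned Sharpe ratio $SR(\delta)$ are thus increasing functions of, respectively,
$$G(\delta)=\sup_{z,v}\,(1-r)\qquad\text{and}\qquad J(\delta)=\sup_{z,v}\,\mathcal E^2/\mathcal L .$$
The case $\delta=0$ is the DKKM estimator at its best penalty.

## 3 Theoretical Properties of Placebo Portfolios

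### 3.1 Out-of-Sample Performance

Let $\langle\cdot\rangle$ denote integration over $\psi\sim\nu$, and let $\mu=p\nu+\delta\nu_0$. Define
$$m(\xi)=\sum_i\frac{\sigma_i}{1+\xi\sigma_i},\qquad f=\frac1m,\qquad U(\xi)=\xi m(\xi),\qquad \theta=\frac{\psi}{\psi+\kappa},\qquad \Theta(\kappa)=\langle\psi\theta\rangle .$$

**Proposition 1** *There is a unique positive pair $(\kappa,\xi)$ with $\kappa m(\xi)=z$ and $U(\xi)=\int\theta\,d\mu$. Let $D=\int\theta^2d\mu$. Then $Df'(\xi)<1$, $\mathcal E=q\Theta(\kappa)$, and*
$$r=a+q\langle\psi(1-\theta)^2\rangle+D\,\big[f(\xi)+(r-\xi)f'(\xi)\big].\tag{2}$$

This is a form of the risk formulas of DKKM and Atanasov et al. (2024), and we prove it only for completeness. Since $U$ increases from $0$ to $N$, every $\kappa$ with $\int\theta\,d\mu<N$ corresponds to some penalty $z$.

The bracket in (2) is the tangent to $f$ at $\xi$, evaluated at $r$. The function $f$ is concave, so the bracket is smallest at $\xi=r$. The next result gives the benchmark for all algorithms.

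**Proposition 2 (The Limit to Learning)** *There is a unique positive pair $(r_*,\kappa_*)$ with*
$$r_*=1-q\Theta(\kappa_*),\qquad q\kappa_*=pf(r_*).\tag{3}$$
*Every forecast $\hat R$ built from the training sample, the current observed signals, and independent randomness satisfies $\liminf E\|S_t\beta-\hat R\|^2\ge r_*\operatorname{tr}\Sigma$.*

Write $\theta_*,\Theta_*$ for the values at $\kappa_*$, and let $G_*=1-r_*=q\Theta_*$.

**Proposition 3** *Let $\Delta(\xi)=f(\xi)+(r_*-\xi)f'(\xi)-f(r_*)\ge0$ and $D_0=\delta\int\theta^2d\nu_0$. Then*
$$(1-Df'(\xi))(r-r_*)=\underbrace{q\langle(\psi+\kappa_*)(\theta-\theta_*)^2\rangle}_{\text{wrong shrinkage of signals}}+\underbrace{D\,\Delta(\xi)}_{\text{wrong weighting of assets}}+\underbrace{f(r_*)D_0}_{\text{placebo noise}}.\tag{4}$$

The investor has two targets, $\kappa=\kappa_*$ and $\xi=r_*$, and the penalty is only one instrument. Placebos supply the second.

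**Theorem 1 (Placebo Virtue of Complexity)** *The functions $G$ and $J$ are nondecreasing in $\delta$, and*
$$G_*-O(1/\delta)\le G(\delta)\le J(\delta)\le G_* .$$
*If $q=1$ or $\Sigma$ is a multiple of $I$, both equal $G_*$ for all $\delta\ge0$. Otherwise both are strictly below $G_*$ at every finite $\delta$.*

In the second case, performance rises and flattens out, and some larger model always does strictly better. Part of the complexity wedge of DKKM is then a property of the estimator, because it can be removed without new information.

### 3.2 The Placebo Multiplier

Call $M=G_*/G(0)$ the placebo multiplier of the $R^2$. Let $M(q,K)$ be its supremum over all markets with $K(\Sigma)\le K$.

**Theorem 2 (Phase Transition at One Half)** *For every $q$, $M(q,K)\le1+K$. As $K\to\infty$:*

*(i) If $q<1/2$, then $M(q,K)/K^{1-2q}$ stays between two positive constants that depend only on $q$.*

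*(ii) If $q=1/2$, then $M(q,K)\sim(\log K)^2/\pi^2$.*

*(iii) If $1/2<q<1$, then $M(q,K)$ increases to $q/(\sqrt q-\sqrt{1-q})^2$.*

The intuition for the threshold is as follows. When the eigenvalues of $\Sigma$ are widely dispersed, ridge almost interpolates the returns on the leading eigenportfolios and almost ignores the rest. The penalty moves the cutoff between the two groups, but does little shrinking. The investor is thus running a ridgeless regression on a subsample, with signal $q$ and noise $1-q$. An overparameterized ridgeless regression can beat the zero forecast only if signal exceeds noise (Hastie et al., 2022).

The proof rests on a differential inequality along the penalty path. Poor performance at every penalty forces the fitted degrees of freedom to grow slowly, and slow growth requires a large $K$.

### 3.3 The Placebo Share

We now compare placebos with the real signals that the investor is missing. Let $G_{\rm full}$ be the tuned value of $1-r$ when all $P$ true signals are observed in the same market. For $q<1$, define
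$$\text{Placebo Share}=\frac{G_*-G(0)}{G_{\rm full}-G(0)} .$$

**Theorem 3** *The supremum of the placebo share over all markets is*
$$q\quad\text{if }q\le\tfrac12,\qquad\qquad 1-\frac12\sqrt{\frac{1-q}{q}}\quad\text{if }\tfrac12\le q<1 .$$
*This supremum and the limit in Theorem 2(iii) can both be approached using copies.*

The last statement shows that the effect does not depend on tuning the placebo variance. Placebos with the same distribution as the real signals suffice.

**Theorem 4** *For $q<1$, let $B=(1+\sqrt{1-q})/\sqrt q$. The supremum of $G_*/J(0)$ over all markets is $B^2$. The supremum of $SR(\infty)/SR(0)$ lies between $B/\sqrt{1+q}$ and $B$, so it is asymptotic to $2/\sqrt q$ as $q\to0$.*

## 4 An Example

Take $\Psi=I$ and let $q\to0$ in a fixed market. Without placebos, $D\le U(\xi)\le p\to0$, so $\xi\to0$ and $r\to1$ uniformly in $z$. The bracket in (2) tends to $f(0)+f'(0)=(1+K)/\operatorname{tr}\Sigma$. Optimizing over $\theta$ and using (3), both $G_*/G(0)$ and $G_*/J(0)$ tend to
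$$\frac{1+Nc(1+K)/\operatorname{tr}\Sigma}{1+Nc/m(1)} .$$

Suppose that $N=2000$ and $c=1$, and that expected returns have variance $0.02$ and pairwise correlation $0.3$. The infeasible $R^2$ is about 2%, $K\approx3.62$, and $m(1)\approx28.5$. Placebos then multiply the tuned $R^2$ of a small model by about $3.3$, and its tuned Sharpe ratio by about $1.8$.

Omitted signals enter the investor's problem only through an error term with covariance $(1-q)\Sigma$. Theorems 1, 2, and 4 therefore also hold when this term is unpredictable factor risk that has not been removed from returns. In that case the investor's linear model of expected returns is exactly right, and her performance still rises with the number of features.

## 5 Conclusion

In a panel, a rising performance curve at optimal shrinkage does not by itself show that the added signals predict returns. They may be correcting the weights that the regression places on assets. This channel is small when $K$ is small, and is bounded when more than half of the signals are already observed. Otherwise it can account for almost all of the realized $R^2$.

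Our results assume Gaussian signals that are independent over time, and the extremal markets are stylized. We have not estimated the effect in data. The theory suggests how to do so: compare a large model with a small one that has been padded with placebos or estimated by GLS.

## A Preliminary Calculations

Let $u_i=\xi\sigma_i/(1+\xi\sigma_i)$, so that $U=\sum_iu_i$. Let $h=\sum_iu_i^2/\sum_iu_i\in(0,1)$.

**Lemma 1** *We have $f'\ge1/N$ and $f''\le0$, with $f''<0$ unless $\Sigma$ is a multiple of $I$. Also,*
$$h=Uf',\qquad \frac{d\log U}{d\log\xi}=1-h,\qquad h\le K(\Sigma)\,\xi .$$

**Proof.** Let $m_j=\sum_i(\sigma_i/(1+\xi\sigma_i))^j$, so that $m'=-m_2$ and $m_2'=-2m_3$. Then $f'=m_2/m^2$ and $f''=2(m_2^2-mm_3)/m^3$, and the first claims follow from Cauchy–Schwarz. The two identities follow from $h=\xi m_2/m$. Finally, $m_2/m$ equals $K(\Sigma)$ at zero and has derivative $(m_2^2-2mm_3)/m^2<0$. □

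**Proof of Proposition 1.** By rotation invariance we may take $\Sigma$ and $\bar\Psi=\operatorname{diag}(\psi_k)$ to be diagonal. Index the $NT$ observations by $j$. The regressors $s_j\sim\mathcal N(0,\sigma_j\bar\Psi)$ are independent, and the returns are $s_j'\bar\beta+\zeta_j$. Given $\beta$ and the regressors, the $\zeta_j$ are independent centered normals with variances $\omega_j=1+a_T\sigma_j$, where $a_T=\beta^{(2)\prime}\Psi_{2,2}\beta^{(2)}\to a$. For small $|\epsilon|$, put
$$Q_\epsilon=\Big(zI+\epsilon\bar\Psi+T^{-1}\sum_js_js_j'\Big)^{-1}.$$

*Step 1: the resolvent.* This step is standard (see Hachem et al., 2007). Let $Y_{jk}=s_{jk}/\sqrt{T(z+\epsilon\psi_k)}$, which has variance $\sigma_j\phi_k/T$ with $\phi=\psi/(z+\epsilon\psi)$. Define
$$A=(I+Y'Y)^{-1},\quad \tilde A=(I+YY')^{-1},\quad \xi_T=\frac1T\sum_k\phi_kA_{kk},\quad m_T=\frac1T\sum_j\sigma_j\tilde A_{jj}.$$
By the Schur complement formula, $1/\tilde A_{jj}=1+y_j'A^{(j)}y_j$, where $A^{(j)}$ omits the row $y_j$. The Hanson–Wright inequality and a union bound replace these quadratic forms by their conditional means. Restoring one row changes $\xi_T$ by $O(1/T)$. The same argument applies to columns, so uniformly in $j$ and $k$,
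$$1/\tilde A_{jj}=1+\sigma_j\xi_T+o_p(1),\qquad 1/A_{kk}=1+\phi_km_T+o_p(1).$$
Thus $m_T=m(\xi_T)+o_p(1)$, and the bounded sequence $\xi_T$ solves, up to $o_p(1)$,
$$\xi=\int\frac{\psi\,d\mu}{z+\psi n},\qquad n=\epsilon+m(\xi).\tag{5}$$
Equation (5) is equivalent to $1=\int\phi\,(\xi+\phi U(\xi))^{-1}d\mu$. The right side has a negative derivative in $\xi$ and falls from $\infty$ to $0$. So the solution is unique, is smooth in $\epsilon$, and is the limit of $\xi_T$. Consequently, uniformly,
$$(Q_\epsilon)_{kk}=\frac1{z+\psi_kn}+o_p(1),\qquad \frac1Ts_j'Q_\epsilon s_j=1-\tilde A_{jj}=u_j+o_p(1).$$
At $\epsilon=0$, setting $\kappa=z/m(\xi)$ turns (5) into the stated system. Also $Df'=(D/U)h<1$.

*Step 2: the risk.* We have $\hat\beta-\bar\beta=-zQ_0\bar\beta+T^{-1}Q_0\sum_js_j\zeta_j$. Given the regressors and $a_T$, the pair $(\bar\beta,\hat\beta)$ is Gaussian, with dimension $O(T)$ and covariance of norm $O_p(1/T)$. Bounded quadratic forms in this pair therefore concentrate around their conditional means. In particular,
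$$\bar\beta'\bar\Psi\hat\beta=P^{-1}\sum_{k\le P_1}\psi_k\big(1-z(Q_0)_{kk}\big)+o_p(1)\to q\Theta .$$
Next, $r-a$ is the limit of $(\hat\beta-\bar\beta)'\bar\Psi(\hat\beta-\bar\beta)$. The conditional mean of this form is $-\Phi_T'(0)$, where
$$\Phi_T(\epsilon)=\frac{z^2}P\sum_{k\le P_1}(Q_\epsilon)_{kk}+\frac1{T^2}\sum_j\omega_js_j'Q_\epsilon s_j\ \to\ q\Big\langle\frac{z^2}{z+\psi n}\Big\rangle+U(\xi)+a\big(\operatorname{tr}\Sigma-m(\xi)\big).$$
Each $\Phi_T$ is convex and the limit is smooth, so the derivatives at zero converge. Differentiating (5) at zero gives $\dot\xi=-\dot nD/m^2$ and $\dot n=1/(1-Df')$. Hence
$$(1-Df')(r-a)=q\langle\psi(1-\theta)^2\rangle+D[f+(a-\xi)f'],$$
which is (2). □

**Proof of Proposition 2.** Revealing $a_T$ can only help the forecaster. The posterior of $\beta^{(1)}$ is then Gaussian with covariance $V=(PI+\sum_js_js_j'/\omega_j)^{-1}$, where $s_j$ now contains only the real observed signals. The smallest mean squared error is $\operatorname{tr}(\Sigma)\,E[a_T+\operatorname{tr}(\Psi_{1,1}V)]$.

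Apply Step 1 with $\epsilon=0$, $\mu=p\nu$, penalty $P/T\to p/q$, and row variances $\sigma_i/\omega_i\to\sigma_i/(1+a\sigma_i)$. This substitution replaces $m(x)$ by $m(a+x)$. So the bounded quantity $\operatorname{tr}(\Psi_{1,1}V)$ converges to the unique positive solution of
$$x=p\Big\langle\frac{\psi}{p/q+\psi\,m(a+x)}\Big\rangle .$$
With $r_*=a+x$, this equation is equivalent to (3). □

Since $\kappa\langle\theta\rangle=1-\Theta$, equation (3) also gives
$$r_*-a=q(1-\Theta_*),\qquad p\langle\theta_*\rangle=(r_*-a)\,m(r_*).\tag{6}$$

## B Proofs of Proposition 3 and Theorem 1

For real $\lambda$, let $r_\lambda=1-2\lambda\mathcal E+\lambda^2\mathcal L$, so that $\min_\lambda r_\lambda=1-\mathcal E^2/\mathcal L$. Let $W$ be the bracket in (2). Then $\mathcal L=q\langle\psi\theta^2\rangle+DW$, and
$$r_\lambda=a+q\langle\psi(1-\lambda\theta)^2\rangle+\lambda^2DW .$$
Substitute $W=f(r_*)+\Delta(\xi)+f'(\xi)(r-r_*)$ and $Df(r_*)=q\kappa_*\langle\theta^2\rangle+f(r_*)D_0$. Then use the identity $\psi(1-y)^2+\kappa_*y^2=\psi(1-\theta_*)+(\psi+\kappa_*)(y-\theta_*)^2$ to obtain
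$$r_\lambda-r_*=q\langle(\psi+\kappa_*)(\lambda\theta-\theta_*)^2\rangle+\lambda^2\big[D\Delta(\xi)+f(r_*)D_0+Df'(\xi)(r-r_*)\big].\tag{7}$$
At $\lambda=1$ this is (4). Concavity of $f$ gives $\Delta\ge0$, so $r\ge r_*$. Every term in (7) is then nonnegative, and $G\le J\le G_*$.

*Monotonicity.* Let $w=\delta v/(v+\kappa)\in[0,\delta)$. Then $U(\xi)=p\langle\theta\rangle+w$ and $D_0=w^2/\delta$, with $w=D_0=0$ if $\delta=0$. Raise $\delta$, and adjust $z$ and $v$ to keep $\kappa$ and $w$ fixed. This leaves $\xi$ and $\mathcal E$ unchanged and weakly lowers $D$. Since $f-\xi f'\ge f(0)>0$, the solution $r$ of (2) is increasing in $D$. Hence $r$ and $\mathcal L$ weakly fall.

*The limit.* Take $\kappa=\kappa_*$ and $w=a\,m(r_*)$. By (6), $\xi=r_*$, so (4) gives $r-r_*=O(1/\delta)$. If $q=1$, then $w=0$ and $r=r_*$. If $\Sigma$ is a multiple of $I$, then $f$ is affine and $\Delta=0$, so $\kappa=\kappa_*$ and $w=0$ give $r=r_*$.

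*Strictness.* In the remaining case, suppose that $J(\delta)=G_*$. Then all terms in (7) vanish along some sequence of $(z,v,\lambda)$. The first term gives $\lambda\theta\to\theta_*$ in $L^2(\nu)$, so $\lambda^2D$ is bounded away from zero. Therefore $\Delta(\xi)\to0$ and, since $f'\ge1/N$, also $r\to r_*$.

Because $\Delta'(\xi)=(r_*-\xi)f''(\xi)$ with $f''<0$, it follows that $\xi\to r_*$. Equation (4) gives $\theta\to\theta_*$ in $L^2(\nu)$ and $w\to0$. By (6), $U(\xi)\to(r_*-a)m(r_*)<U(r_*)$, a contradiction. □

## C Upper Bounds in Theorems 2–4

Let $g=\langle\theta^2\rangle/\langle\theta\rangle$. Apply Chebyshev's association inequality to the increasing functions $\theta$ and $\psi/\theta=\psi+\kappa$, under the law $\theta\,d\nu/\langle\theta\rangle$. This gives $g\le\Theta$.

Without placebos, or with copies, $D=gU$. Also $\langle\psi(1-\theta)^2\rangle=(1-\Theta)(1-g)$. So (2) becomes
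$$r=a+q(1-\Theta)(1-g)+g\,[hr+(1-h)\xi],\tag{8}$$
or equivalently
$$(1-r)(1-gh)=q\Theta-g\,\big[1-q(1-\Theta)-(1-h)(1-\xi)\big].\tag{9}$$

For the rest of this section, $\delta=0$ and $\kappa\ge\kappa_*$, so that $\Theta$ ranges over $(0,\Theta_*]$. By (6), $p\langle\theta\rangle\le(r_*-a)m(r_*)\le U(r_*-a)$. Hence all these values of $\kappa$ are feasible, and
$$\xi\le r_*-a=q(1-\Theta_*).\tag{10}$$
As $\kappa\to\infty$, the bracket in (9) tends to $-q$. Thus $G(0)>0$.

### C.1 Bounds That Do Not Depend on Concentration

By (10), $\xi\le r$. Then (8) gives $r\le a/(1-g)+q(1-\Theta)$. Using $g\le\Theta$ and $\mathcal L=r-1+2q\Theta$, we get
$$1-r\ge q\Theta-\frac{a\Theta}{1-\Theta},\qquad \mathcal L\le q\Theta+\frac{a\Theta}{1-\Theta}.$$
Put $\Theta=x\Theta_*$ with $0<x<1$, and use $1-\Theta\ge1-x$. This yields
$$\frac{G(0)}{\Theta_*}\ge\sup_x\Big(qx-\frac{ax}{1-x}\Big)=(\sqrt q-\sqrt a)_+^2,\qquad \frac{J(0)}{\Theta_*}\ge\sup_x\frac{q^2x(1-x)}{1-qx}=\frac{q^2}{(1+\sqrt a)^2}.\tag{11}$$
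The maximizers are $x=1-\sqrt{a/q}$ (when $q>a$) and $x=1/(1+\sqrt a)$. Since $G_*=q\Theta_*$, we obtain the upper bound in Theorem 2(iii), and $G_*/J(0)\le B^2$.

By (1), with $k=1+1/K$,
$$\frac{SR(\infty)^2}{SR(0)^2}=\frac{G_*}{J(0)}\cdot\frac{J(0)+k}{G_*+k}.\tag{12}$$
The last factor lies in $[1/(1+q),1]$, so the second claim of Theorem 4 follows from the first.

For the share, note that $r_*$ is the unique positive root of $1-q\Theta(Ncf(r))-r$. The same function with $q$ replaced by $1$ is positive at $0$ and nonpositive at $r_*$. Its root is therefore at most $r_*$. Since $f$ is increasing and $\Theta$ is decreasing, Theorem 1 gives
$$G_{\rm full}\ge\Theta_*=G_*/q .\tag{13}$$
With $y=G(0)/G_*$, the share is thus at most $(1-y)/(1/q-y)$, which is decreasing in $y$. Substituting $y\ge(1-\sqrt{a/q})_+^2$ from (11) gives the upper bound in Theorem 3.

### C.2 A Differential Inequality

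Let $\Theta_0=G(0)/q$, so that $M=\Theta_*/\Theta_0$. The left side of (9) is at most $q\Theta_0$. For $\Theta\in[\Theta_0,\Theta_*]$, the bracket in (9) is therefore at least $q(\Theta-\Theta_0)/g\ge q(1-\Theta_0/\Theta)$. With $\alpha=1-2q$, this says
$$(1-h)(1-\xi)\le\alpha+q\Theta+q\Theta_0/\Theta .\tag{14}$$

Let $\xi_0$ and $\xi_1$ be the values of $\xi$ at $\Theta_0$ and $\Theta_*$. By Lemma 1, the left side of (14) is at least $1-(1+K)\xi$. Evaluating at $\Theta_0$ and using (10),
$$(1+K)\,\xi_0\ge q(1-\Theta_0)\ge\xi_1 .\tag{15}$$

Jensen's inequality under $\psi\,d\nu$ gives $\langle\psi\theta^2\rangle\ge\Theta^2$, so
$$-\frac{d\log\Theta}{d\log\kappa}=1-\frac{\langle\psi\theta^2\rangle}{\Theta}\le1-\Theta\le1-g=-\frac{d\log U}{d\log\kappa}.$$
By Lemma 1, $d\log\Theta/d\log\xi\le1-h\le1$. Together with (15), this proves $M\le1+K$.

Now let $q\le1/2$ and $\tau=\log(\xi/(1-\xi))$. Then $d\log\Theta/d\tau\le(1-h)(1-\xi)$. By (10), $\xi_1\le1/2$, so by (15) $\tau$ increases by at most $\log(2+2K)$ between $\xi_0$ and $\xi_1$. Integrating (14),
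$$\int_{\Theta_0}^{\Theta_*}\frac{d\Theta}{\alpha\Theta+q\Theta^2+q\Theta_0}\le\log(2+2K).\tag{16}$$

If $q<1/2$, use $1/(\alpha+y)\ge1/\alpha-y/\alpha^2$ with $y=q\Theta+q\Theta_0/\Theta$. Since $\int y\,d\Theta/\Theta\le2q\le1$, the integral in (16) is at least $(\log M)/\alpha-1/\alpha^2$. Hence
$$M\le e^{1/\alpha}(2+2K)^{\alpha}.$$

If $q=1/2$, substitute $\Theta=\Theta_0y$ and use $\Theta_0\le1/M$. The integral in (16) is at least
$$\int_1^M\frac{2\,dy}{1+y^2/M}=2\sqrt M\Big(\frac\pi2-2\arctan\frac1{\sqrt M}\Big)\ge\pi\sqrt M-4 .$$
Hence $M\le(4+\log(2+2K))^2/\pi^2$. □

## D Extremal Markets

Take $\Psi=I$, so that $\Theta=g=\theta$. Let $p$ be a large integer and set $c=p/(Nq)$. Without placebos, $\theta=U/p<1$. Write
$$\theta'=\frac{d\theta}{d\log\xi}=\theta(1-h)=\frac1p\sum_iu_i(1-u_i).$$
The right side of (9) equals $\theta'(1-\xi)-\alpha\theta-q\theta^2$, where again $\alpha=1-2q$. So at every penalty,
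$$1-r\le\frac{[\theta'-\alpha\theta-q\theta^2]_+}{1-\theta}.\tag{17}$$

### D.1 Sharpness in Theorems 2(iii), 3, and 4

Let $\Sigma$ have the $2p$ eigenvalues $p^3e^i$, $i=1,\dots,2p$, and $p^3$ further eigenvalues equal to one. We let $p\to\infty$.

*With copies.* Take $\xi=1/p$ and $\theta=1-1/p$. Then $U\ge p^2/2$ and $\sum_iu_i^2\le3p$, so $h\le6/p$. This pair is attained with $\delta=U/\theta-p>0$. By (8), $1-r\to q$. Since $1-r\le G_*\le q$, we get $G_*\to q$, and copies attain this limit. By (13), $G_{\rm full}\to1$.

*Without placebos.* The constraint $U<p$ forces $\xi<p^{-3}$, since otherwise each large eigenvalue has $u_i>1/2$. The unit eigenvalues then contribute less than $1$ to $\sum_iu_i(1-u_i)$. The large ones contribute values of the logistic density at unit spacing, which sum to less than $2$. Thus $\theta'\le3/p$.

For large $p$, the numerator in (17) vanishes on a fixed neighborhood of $\theta=1$. Therefore
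$$\limsup G(0)\le\sup_\theta\Big(q\theta-\frac{a\theta}{1-\theta}\Big)=(\sqrt q-\sqrt a)_+^2 .$$
By (11), this is the limit of $G(0)$. The three limits for $G(0)$, $G_*$, and $G_{\rm full}$ complete Theorems 2(iii) and 3.

For Theorem 4, (8) gives $\mathcal L\ge q\theta^2+\theta hr$ and $r\ge(a+q(1-\theta)^2)/(1-\theta h)$. Hence
$$\frac{\mathcal E^2}{\mathcal L}\le\frac{q^2\theta(1-\theta h)}{q\theta(1-\theta h)+h\,(a+q(1-\theta)^2)} .$$
For $\theta\ge p^{-1/2}$, we have $1-h\le3p^{-1/2}$, so the right side converges uniformly to $q^2\theta(1-\theta)/(1-q\theta)$. For smaller $\theta$, it is at most $\theta/(ha)$. By Lemma 1, $\theta/h=1/(pf'(\xi))$ is increasing in $\theta$, so this bound is $O(p^{-1/2})$. With (11), $J(0)\to q^2/(1+\sqrt a)^2$, and $G_*/J(0)\to B^2$. □

### D.2 Sharpness in Theorem 2(i) and (ii)

We build spectra that make (14) nearly an equality. Let $F$ be continuous, nondecreasing, and piecewise smooth. Suppose that it equals $0$ on $(-\infty,0]$ and a positive integer $L$ on $[\ell,\infty)$. Set $N=pL$ and
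$$\sigma_i=e^{\ell-x_i},\qquad x_i=\min\{x:F(x)\ge i/p\}.$$
Then $1\le\sigma_i\le e^\ell$, so $K(\Sigma)\le e^\ell$ and $m(r_*)\ge m(1)\ge N/2$. By (3),
$$G_*=\frac q{1+\kappa_*}\ge\frac q{1+2/(qL)}.\tag{18}$$

Let $Z$ be a standard logistic variable. At $\xi=e^{x-\ell}$, we have $u_i=\Pr(x+Z\ge x_i)$, and so $\theta=E\lfloor pF(x+Z)\rfloor/p$. Put $\bar\theta(x)=EF(x+Z)$. The logistic density dominates the absolute value of its derivative, so
$$|\theta-\bar\theta|\le1/p,\qquad|\theta'-\bar\theta'|\le1/p .\tag{19}$$

*The case $q<1/2$.* Take $L=1$, $\ell=\log K$, and $\epsilon=\alpha/(K^\alpha-1)$. On $[0,\ell]$, let $F(x)=\epsilon(e^{\alpha x}-1)/\alpha$. Then $F'\le\alpha F+\epsilon$ almost everywhere on $\mathbb R$, so $\bar\theta'\le\alpha\bar\theta+\epsilon$.

For $p\ge2/\epsilon$, (17) and (19) give $1-r\le[2\epsilon-q\theta^2]_+/(1-\theta)$. This is at most $4\epsilon$ once $\epsilon\le q/8$. By (18), $G_*\ge q^2/3$. So for large $K$,
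$$M(q,K)\ge\frac{q^2(K^\alpha-1)}{12\alpha}.$$

*The case $q=1/2$.* Fix $L$, $\rho\in(0,1)$, and $\eta\in(0,1/4)$, and let $0<\epsilon\le\eta^2$. Starting from $F(0)=0$, solve
$$F'=\rho\varphi,\qquad \varphi=\tfrac12\big(\min(F,\eta)^2+\epsilon\big),$$
until $F$ reaches $L$. Separating variables gives
$$\ell\le\frac{\pi}{\rho\sqrt\epsilon}+\frac{2L}{\rho\eta^2}.\tag{20}$$

Almost everywhere on $\mathbb R$, we have $0\le F'\le\rho\varphi$, $0\le\varphi'\le\eta\varphi$, and $\varphi\le\eta^2$. In particular, $\varphi(x+y)\le e^{\eta|y|}\varphi(x)$. With $C=E[|Z|e^{|Z|/4}]<\infty$, it follows that
$$\bar\theta'\le\rho\varphi\,Ee^{\eta|Z|},\qquad|\bar\theta-F|\le C\varphi\le C\eta\sqrt\varphi .$$
The second bound yields
$$\sqrt{2\varphi}\le\sqrt{F^2+\epsilon}\le\sqrt{\bar\theta^2+\epsilon}+C\eta\sqrt\varphi .$$
Take $\eta$ so small that $C\eta<1$ and $\rho Ee^{\eta|Z|}\le(\sqrt2-C\eta)^2/2$. Then $\bar\theta'\le\min\{\eta^2,(\bar\theta^2+\epsilon)/2\}$.

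For $p\ge\eta^{-2}$, (19) shows that the numerator in (17) is at most $\epsilon/2+3/p$, and vanishes when $\theta>2\eta$. Hence $G(0)\le(\epsilon/2+3/p)/(1-2\eta)$.

Given a large $K$, choose $\epsilon$ so that the right side of (20) equals $\log K$, and let $p\to\infty$. By (18),
$$\liminf_{K\to\infty}\frac{M(1/2,K)}{(\log K)^2}\ge\frac{\rho^2(1-2\eta)}{\pi^2(1+4/L)} .$$
Letting $\eta\to0$, then $\rho\to1$ and $L\to\infty$, completes the proof of Theorem 2. □
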